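\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{infA}{(Informal) Theorem \ref{thm:upper}}
\newtheorem*{infB}{(Informal) Theorem \ref{thm:temporal}}
\newtheorem*{infC}{(Informal) Theorem \ref{thm:lower}}
\newtheorem*{infD}{(Informal) Theorem \ref{thm:lfu}}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\mem}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\guess}{\mathrm{guess}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Store}{\mathrm{Store}}
\newcommand{\Missed}{\mathrm{Missed}}

\title{Learning what to remember without an oracle}
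\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with bounded memory watches a stream of facts and questions, and tries to answer as well as the best of $N$ experts that each retain $M$ facts. Bhattacharjee and Mahajan obtained mistake bounds with $O(M)$ memory when an oracle reports what every expert currently stores, and removed the oracle for experts that rank facts by a fixed value. We determine what is possible for general experts without the oracle. Suppose that the learner has $k<N$ times the memory of an expert and that some expert is never wrong. For large memories and long answers, the optimal number of mistakes per step is asymptotically
\[
\Bigl(1-\frac{\lfloor k\rfloor}{N}\Bigr)\Bigl(1-k\bigl(1-\eu^{-1/k}\bigr)\Bigr),
\]
and this rate persists for a time exponential in the memory of an expert. For $k\ll N$ it is attained by a random forgetting rule that never consults the experts. The lower bound counts bits, so it covers every form of sketching and compression. We also show that the obstruction separates two textbook policies. For experts that rank facts by value and recency, including least-recently-used, $O(M)$ facts and a few words per expert give $O(\OPT+M\log N)$ mistakes. For least-frequently-used experts, exponentially many mistakes are unavoidable unless the learner has a constant fraction of the memory of all $N$ experts together.
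\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

An agent that keeps receiving information must keep discarding it, and finds out only later whether it discarded the right things. Bhattacharjee and Mahajan \cite{BM} made this into an online learning problem. In each step of their model an adversary does one of two things:
\begin{itemize}
\item it \emph{teaches} a fact, that is, a question together with its answer, or
\item it \emph{evaluates} a question, and whoever has not kept the answer makes a mistake.
\end{itemize}
There are $N$ \emph{experts}, each a policy for choosing at most $M$ facts to keep. The learner wants to make few mistakes beyond the number $\OPT$ made by the best expert, with memory comparable to that of a single expert.

Two algorithms are given in \cite{BM}, each storing $O(M)$ facts and making $O((\OPT+M)\log N)$ mistakes. The first handles arbitrary experts, but relies on an \emph{oracle} that says whether a given expert holds a given fact. The second has no oracle, but requires every expert to keep the $M$ best facts under a fixed value function. As its authors point out, this already excludes the expert that keeps the $M$ most recent facts.

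\paragraph{The remaining difficulty:}
The obvious way to implement the oracle is to run all the experts, which takes the $NM$ memory that the learner set out to save. So the question behind the model was left unanswered.
\begin{enumerate}
\item Can a learner that knows the experts' programs, and must pay for everything it knows about their memories, compete with them in much less than $NM$ memory?
\item If it cannot do so in general, can it do so for the policies in common use, which are based on recency or on frequency?
\end{enumerate}
It is easy to see that the oracle cannot be implemented in small space, but this does not answer the first question. The learner needs to follow only one good expert. It may restart or guess that expert's memory, and each evaluation reveals something about what good experts hold.

\subsection{Our Contributions}

We answer the first question, including the leading constant. For $k\ge1$ let
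\[
\rho(k)=1-k\bigl(1-\eu^{-1/k}\bigr).
\]
Then $\rho(1)=1/\eu$, and Taylor's theorem gives $\frac1{3k}\le\rho(k)\le\frac1{2k}$. We begin with what can be achieved by ignoring the experts.

\begin{infA}
There is an algorithm that stores about $kM$ facts, never consults the experts, and makes at most about $\OPT+\rho(k)T$ mistakes in $T$ steps. If $\OPT=0$, first trying $\lfloor k\rfloor$ random experts lowers this to about $(1-\lfloor k\rfloor/N)\rho(k)T$.
\end{infA}

This guarantee is linear in $T$, whereas the guarantee with an oracle does not depend on $T$. Our main result is that it cannot be improved.

\begin{infC}
Let a fact have $\ell\gg\log(NM)$ bits. There are $N$ experts, one of which is never wrong, such that every learner with $kM\ell$ bits of memory makes at least about $(1-\lfloor k\rfloor/N)\rho(k)T$ mistakes, for every $T$ with $NM\ll T\le2^{\Omega(M\ell)}$.
\end{infC}

The upper bound $\OPT+\rho(k)T$ holds even against an expert that knows the future. Hence, for $k\ll N$, competing with $N$ known online programs is asymptotically exactly as hard as competing with the offline optimum. The mistake rate reaches zero only at $k=N$, where all experts can be simulated. The exponential range of $T$ is optimal up to the constant in the exponent (Remark \ref{rem:guess}).

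For the second question, recency and frequency behave in opposite ways. Call an expert \emph{temporal} if it keeps the $M$ facts of highest score, where the score depends on the question and on when it last appeared, and a later appearance never lowers it. This covers the value-based experts of \cite{BM}, the least-recently-used rule (LRU) restricted to any topic, and values that decay exponentially with time.

\begin{infB}
For $N$ temporal experts there is an algorithm without an oracle that stores $O(M/\eps)$ facts and $O(N+M/\eps)$ further words, and makes at most $(1+\eps)\OPT+O(M\log N/\eps)$ mistakes.
\end{infB}

Replacing LRU by the least-frequently-used rule (LFU) makes any such guarantee impossible.

\begin{infD}
There are $N$ experts, each running LFU on a topic, and streams with $2^{\Omega(\ell)}$ evaluations, such that one expert answers all of them correctly, while every learner with $o(NM\ell)$ bits is likely to answer none of them correctly.
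\end{infD}

\subsection{Related Work}

The closest work is \cite{BM}. Its lower bound, $\Omega(\OPT+M\log N)$, holds even with the oracle, and so does not measure the cost of losing it. In paging, Fiat et al.\ \cite{FKL} and Blum and Burch \cite{BB} combine several online algorithms into one, the latter with a bound of the same form as Theorem \ref{thm:temporal}. These methods run all the algorithms being combined.

The experts problem in small space was studied by Srinivas et al.\ \cite{SWXZ}, Peng and Zhang \cite{PZ}, and Peng and Rubinstein \cite{PR}, who obtain regret $\widetilde O(\sqrt{NT})$ in polylogarithmic space against an oblivious adversary. There the experts run at no cost to the learner, and the problem is to store their records. Our lower bounds apply even when there is room for all $N$ records. Feige, Koren and Tennenholtz \cite{FKT} compete with stateful policies whose states are hidden by bandit feedback, and Remark \ref{rem:guess} uses their idea of guessing a state. In our setting the learner sees everything the experts see, and loses their states only for lack of memory. Exponential lower bounds for learning in small space go back to Raz \cite{Raz}.

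Theorem \ref{thm:lower} uses ideas from cryptography in Maurer's bounded storage model \cite{Mau}. A short secret key and a strong extractor turn long public strings into bits that a space-bounded observer cannot predict \cite{NZ,Lu,Vad}. An observer that can store only a fraction of many secrets is ignorant of nearly all the others; see Guan, Wichs and Zhandry \cite{GWZ}. We prove the simple forms of these facts that we need. We use them to give an online expert knowledge of the future, on a question process chosen to match the upper bound.

The order $T/k$ in Theorem \ref{thm:upper} follows from the classical phase analysis of LRU \cite{ST,You}. For the sharp constant we use an exponential curve in the manner of randomized ski rental \cite{KMMO} and primal-dual paging \cite{BBN}. Theorem \ref{thm:temporal} combines multiplicative weights \cite{LW} with two ideas from \cite{BM}: infrequent weight updates, and estimating an expert's memory from the facts that the learner holds. It also samples questions by hashing, as is done in practice to simulate caches in small space \cite{WSAP}. Streaming approximations of LRU hit rates are studied in \cite{DHIWW}.

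\section{Setting}
\label{sec:setting}

We use the game of \cite{BM}, with explicit lengths so that memory can be counted in bits. Questions lie in $\Q=\{0,1\}^{\ell_Q}$, and an unknown function $\Phi:\Q\to\{0,1\}^{\ell_A}$ gives the answers. A fact $(q,\Phi(q))$ has $\ell=\ell_Q+\ell_A$ bits. Figure \ref{fig:game} describes one step.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
In step $t$:
\begin{enumerate}
\item The adversary names a question $q^{(t)}$ and says whether it is teaching or evaluating.
\item In an evaluation the learner outputs an answer, and makes a mistake if this is not $\Phi(q^{(t)})$. Expert $e$ makes a mistake if the fact is missing from its memory $\mem_e$.
\item In both cases the fact $(q^{(t)},\Phi(q^{(t)}))$ now \emph{appears}. Each expert may add it to $\mem_e$ and may delete any facts. The learner updates its state.
\end{enumerate}
\end{minipage}}
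\caption{Question answering without an oracle}
\label{fig:game}
\end{figure}

The stream is fixed in advance, and the learner may be randomized. We write $T$ for the number of steps of both kinds, and $\OPT$ for the least number of mistakes of an expert in the first $T$ steps. Logarithms are binary unless written $\ln$.

\begin{definition}[Experts]
An expert with $M$ memory is any rule for updating an initially empty set $\mem_e$ as in Figure \ref{fig:game}, subject to $|\mem_e|\le M$. It is \emph{compact} if it is a deterministic online program whose entire state between steps, including $\mem_e$ and all bookkeeping, fits in $M\ell$ bits.
\end{definition}

\begin{definition}[Memory of a Learner]
A learner uses $B$ bits if it has at most $2^B$ possible states between steps. It knows the experts' programs. Computation within a step is unrestricted, for experts and learner alike.
\end{definition}

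\begin{remark}[Conventions]
In the lower bounds the learner may encode information in any way, and is given the current time and an unlimited read-only random string for free. The algorithms of Theorems \ref{thm:upper} and \ref{thm:temporal} need none of this. As in \cite{BM}, they answer from facts stored verbatim, and we list their auxiliary state separately.
\end{remark}

\section{Upper Bound: Arbitrary Experts}
\label{sec:upper}

Our first algorithm uses nothing about an expert except that it holds at most $M$ facts at a time.

\begin{theorem}[Upper Bound: Arbitrary Experts]
\label{thm:upper}
Let $0<\eps\le1$, let $k\ge1$ be real, and let $M\ge6/\eps^3$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:forget} stores at most $(1+\eps)kM$ facts and $O(kM(\ell_Q+\log(2/\eps)))$ auxiliary bits. For all experts with $M$ memory, all streams and all $T$, its expected number of mistakes is at most
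\[
\OPT+(1+\eps)\rho(k)T .
\]
\item[(b)] For $N\ge k$ compact experts there is an algorithm, using $O(k\log(2N))$ more bits, whose expected number of mistakes whenever $\OPT=0$ is at most
\[
(1+\eps)\Bigl(1-\frac{\lfloor k\rfloor}N\Bigr)\rho(k)T+M+1 .
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pf-upper}.

\subsection{Random Forgetting algorithm}

Put $K=kM$, $A=2\lceil 3/(2\eps)\rceil$ and $\lambda=1/(kA)$. The \emph{forgetting curve} is
\[
f(u)=\max\bigl\{0,\;k\bigl(1-(1+\lambda)^{u-A}\bigr)\bigr\},\qquad u=0,1,2,\dots
\]
It decreases from $f(0)\le1$ to $f(A)=0$. The algorithm aims to hold a fact of age $u$ with probability $f(u)$. Age is measured by an internal clock, which ticks only when the expected number of facts held would exceed $K$. The clock depends on the stream but not on the random choices.

\begin{algorithm}[h]
\caption{Random Forgetting algorithm}
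\label{alg:forget}
Set $\mem=\List=\emptyset$\;
\For{$t=1,2,\dots$}{
Let $q=q^{(t)}$. In an evaluation, answer from $\mem$. Then remove the fact of $q$ from $\mem$\;
Put $q$ on $\List$ with age $u(q)=0$ and a fresh lifetime $\tau(q)\in\{0,\dots,A\}$, where $\Pr[\tau(q)>u]=f(u)$\;
\While{$\sum_{q'\in\List}f(u(q'))>K$}{
\emph{Tick}: add $1$ to every age\;
Delete from $\mem$ all facts with $u\ge\tau$, and from $\List$ all questions of age $A$\;
}
\If{$u(q)<\tau(q)$ \textup{and} $|\mem|+1\le(1+\eps)K$}{Add $(q,\Phi(q))$ to $\mem$\;}
}
\end{algorithm}

\begin{remark}[Exponentially long streams]
\label{rem:guess}
If the experts are compact and one is never wrong, a learner with $M\ell+\lceil\log N\rceil$ bits can make at most $N2^{M\ell}$ mistakes in expectation after its first. It simulates a single expert, and after each mistake it draws a new expert and a new $M\ell$-bit state uniformly at random. Each draw yields the perfect expert in its true state with probability at least $1/(N2^{M\ell})$, and no mistake follows such a draw.
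\end{remark}

\section{Upper Bound: Temporal Experts}
\label{sec:temporal}

\begin{definition}[Temporal Expert]
A temporal expert is given by a function $v_e:\Q\times\mathbb N\to\mathbb R$ that is nondecreasing in its second argument. The \emph{score} of a question $q$ whose latest appearance was in step $s$ is $v_e(q,s)$, with ties broken by a fixed order on $\Q$. Among the facts that have appeared, the expert stores the $M$ with the highest scores.
\end{definition}

Value-based experts have $v_e(q,s)=v_e(q)$. LRU on a topic has $v_e(q,s)=s$ on the topic and $0$ elsewhere, so that other facts only fill spare slots. A value $a(q)$ that decays at rate $\gamma$ corresponds to $v_e(q,s)=\ln a(q)+\gamma s$.

Tracking a threshold for each expert, as in \cite{BM}, is no longer enough. When the learner misses a question, it has also forgotten when that question last appeared, so it cannot compute the score to be compared with the threshold.

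\begin{theorem}[Upper Bound: Temporal Experts]
\label{thm:temporal}
Let $0<\eps\le1$ and $d=2+\lceil2/\eps\rceil$. For any $N$ temporal experts with $M$ memory, any stream and any $T$, Algorithm \ref{alg:probe} makes at most
\[
(1+\eps)\bigl(\OPT+16dM\ln N\bigr)+dM
\]
mistakes in expectation. It stores at most $17dM$ facts, and $O(N+dM)$ auxiliary words of $O(\ell_Q+\log(dMT))$ bits each.
\end{theorem}

The proof is in Section \ref{sec:pf-temporal}.

\subsection{Probe and Double algorithm}

The algorithm works in phases of $dM$ mistakes. The mistakes of a phase are divided, in order, into $d$ \emph{batches} of $M$. Each expert has a weight $W_e$ that is constant during a phase.

Let $p$ be the power of two in $(\frac1{8M},\frac1{4M}]$. A \emph{sample} is a random set $S\subseteq\Q$ that contains each question with probability $p$, pairwise independently. A random affine function over a binary field describes such a set with $O(\ell_Q+\log M)$ bits. Each phase draws one sample. The \emph{probe} of expert $e$ is the sampled question of highest score for $e$ among those that have appeared in the phase. Since scores never decrease, a probe can be maintained with one question and one time stamp. An expert is rewarded if the learner misses its probe.

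The facts missed in the phase are kept in a set $\Missed$. Other facts compete for a place in a set $\Store$, where each carries the time of its latest appearance. The \emph{support} of $q\in\Store$ is
\[
\sum_e W_e\,\Pr_{S'}\bigl[\,q\text{ is the member of }\Store\cap S'\text{ with the highest score for }e\,\bigr].
\]
The probability is over a hypothetical new sample $S'$, so supports do not depend on $S$.

\begin{algorithm}[h]
\caption{Probe and Double algorithm}
\label{alg:probe}
Set $W_e=1$ for every expert\;
\For{\textup{each phase}}{
Clear $\Missed$, $\Store$, the probes and the flags. Draw a sample $S$ and a uniform $b\in\{1,\dots,d\}$\;
\While{$|\Missed|<dM$}{
Read the next step $t$, answering from $\Missed\cup\Store$\;
\If{\textup{it is an evaluation and} $q^{(t)}\notin\Missed\cup\Store$}{
Count a mistake and add the fact to $\Missed$\;
If this mistake is in batch $b$, flag every expert whose probe is $q^{(t)}$\;
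}
Put the fact in $\Store$ with time stamp $t$, and update the probes\;
If $|\Store|>16dM$, delete from $\Store$ a fact of least support\;
}
Double the weight of every flagged expert\;
}
\end{algorithm}

\section{Lower Bounds}
\label{sec:lower}

In both lower bounds, every evaluated question has been taught earlier. The adversary is therefore sequential in the sense of \cite{BM}.

\begin{theorem}[Lower Bound: Arbitrary Experts]
\label{thm:lower}
For every $0<\eps<1$ there is a constant $C$ with the following property. Let $1\le k<N$, $M\ge C$ and $\ell\ge C\log(NM)$. Then there are a split $\ell=\ell_Q+\ell_A$ with $\ell_Q\le\eps\ell$, a set of $N$ compact experts with $M$ memory, and a distribution on streams, on each of which some expert makes no mistake, such that every learner using $kM\ell$ bits makes at least
\[
(1-\eps)\Bigl(1-\frac{\lfloor(1+\eps)k\rfloor}{N}\Bigr)\rho(k)\,T
\]
mistakes in expectation, for every $T$ with $CNM\le T\le2^{M\ell/C}$.
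\end{theorem}

\begin{remark}[Tightness]
On these instances the algorithms of Theorem \ref{thm:upper} use $(1+O(\eps))kM\ell$ bits in total. The function $(1-\lfloor k\rfloor/N)\rho(k)$ is continuous from the right. So for $\OPT=0$ and each fixed $k<N$, the upper and lower bounds on mistakes per step have the same limit as $\eps\to0$. For unrestricted $\OPT$, the bounds on regret differ by the factor $1-\lfloor k\rfloor/N$. They agree as $k/N\to0$, and we do not determine the constant for unrestricted $\OPT$ when $k$ is comparable to $N$.
\end{remark}

The proof, in Section \ref{sec:pf-lower}, has three parts. First, we find a random schedule of evaluations that can be served with $M$ facts by anyone who knows it in advance, but costs about $\rho(k)$ per step otherwise. Second, the opening of the stream gives every expert a key, and the learner has room for only about $k$ of the keys. Third, the adversary repeatedly derives a schedule by hashing recent questions with the key of one expert. That expert knows what will be asked. A learner that lost the key cannot recover it, because it never has room for the input of the hash.

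The experts in that proof are built for the purpose. The next result shows that a standard policy can also hide a key.

\begin{definition}[LFU Expert]
An LFU expert has a topic $\Q_e\subseteq\Q$ and ignores all other questions. Each stored fact has a count, which grows by one whenever the fact appears. When a fact on the topic appears and is not stored, it is stored with count $1$. If $M$ facts were already stored, one of least count is deleted first.
\end{definition}

\begin{theorem}[Lower Bound: LFU Experts]
\label{thm:lfu}
There are absolute constants $c,C>0$ with the following property. Let $M\ge3$ and $\ell\ge C\log(NM)$. Then there are a split $\ell=\ell_Q+\ell_A$, a set of $N$ LFU experts with $M$ memory, and a distribution on streams with at most $2^\ell$ steps and at least $2^{c\ell}$ evaluations, such that on each stream some expert makes no mistake, while every learner using $cNM\ell$ bits is wrong on all evaluations with probability at least $3/4$.
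\end{theorem}

The proof is in Section \ref{sec:pf-lfu}. On streams of this length, Algorithm \ref{alg:probe} with $\eps=1$ uses $O((N+M)\ell)$ bits. Thus the memory needed to choose among $N$ topics is at most of order $N+M$ facts for LRU, and of order $NM$ facts for LFU.

\section{Proofs}

The two upper bounds are proved independently. The two lower bounds share Lemmas \ref{lem:facts} and \ref{lem:keys}.

\subsection{Proof for Theorem \ref{thm:upper}}
\label{sec:pf-upper}

Write $F(u)=\sum_{a=0}^{u-1}f(a)$ and $\rho_A=1-f(0)$.

\begin{lemma}[Forgetting Curve]
\label{lem:curve}
For all $u\ge0$,
\[
\lambda F(u)\le\rho_A\qquad\text{and}\qquad 1-f(u)+\lambda F(u)\le\rho_A+k\lambda u .
\]
Moreover $\rho_A\le(1+\eps/2)\rho(k)$, and $f(u)\ge1/4$ for $u\le A/2$.
\end{lemma}

\begin{proof}
For $u<A$ we have $f(u)-f(u+1)=\lambda(k-f(u))$. By induction, the second inequality is an equality for $0\le u\le A$. At $u=A$ it gives $\lambda F(A)=\rho_A$. Both inequalities follow for all $u$, since $F$ is nondecreasing and $f$ and $F$ are constant from $A$ on.

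Next, $(1+\lambda)^{-A}\le\exp(-\frac1k+\frac1{2k^2A})\le\eu^{-1/k}+\frac1{2k^2A}$. Hence $\rho_A-\rho(k)\le\frac1{2kA}\le\frac{\eps}{6k}\le\frac\eps2\rho(k)$. Finally, $(1+\lambda)^A\ge1+1/k$ gives $f(0)\ge k/(k+1)\ge1/2$, and $f$ is concave on $[0,A]$.
\end{proof}

\begin{lemma}[Memory Bound]
\label{lem:list}
At all times $|\mem|\le(1+\eps)K$ and $|\List|\le8(K+1)$.
\end{lemma}

\begin{proof}
The algorithm enforces the first bound. The sum $\sum_{q\in\List}f(u(q))$ never exceeds $K+1$, so at most $4(K+1)$ questions have age below $A/2$. The other listed questions all had age below $A/2$ at a common earlier moment, $A/2$ ticks ago. So there are at most $4(K+1)$ of them as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Lemma \ref{lem:list} gives the space bound. Fix a stream and an expert $e$. Each step $s\le T$ starts an \emph{interval} $I=\{s,\dots,t-1\}$, where $t$ is the next appearance of $q^{(s)}$, or $t=T+1$ if there is none by time $T$. Let $u_I$ be the number of ticks during $I$. Let $b_I=1$ if $t\le T$ and step $t$ is an evaluation. Let $h_I=1$ if $e$ holds the fact at the end of every step of $I$. Otherwise these indicators are $0$. None of these quantities depends on the lifetimes.

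An expert can acquire a fact only when it appears, so $e$ makes a mistake in step $t$ exactly when $b_I(1-h_I)=1$. Lemma \ref{lem:curve} gives
\begin{equation}
\label{eq:interval}
b_I\bigl(1-f(u_I)\bigr)+\lambda F(u_I)\le\rho_A+k\lambda u_Ih_I+b_I(1-h_I).
\end{equation}
Here we use its second inequality if $b_I=h_I=1$, and its first inequality otherwise.

Let $Y$ be the total number of ticks. Just before any tick, the values of $f$ on $\List$ sum to more than $K$. Adding over ticks gives $\sum_IF(u_I)\ge KY$. Each tick lies in at most $M$ intervals with $h_I=1$, so $\sum_Iu_Ih_I\le MY$. We sum \eqref{eq:interval} over the $T$ intervals. Since $K=kM$, the terms in $Y$ cancel, leaving
\[
\sum_Ib_I\bigl(1-f(u_I)\bigr)\le\rho_AT+\sum_Ib_I(1-h_I).
\]

A mistake of the algorithm has one of three causes. The question may be appearing for the first time, and then $e$ is also wrong. The lifetime drawn for the preceding interval may be at most $u_I$; the expected number of such mistakes is the left side above. Or the fact may have been refused for lack of room at the start of that interval.

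A refusal in step $s$ requires more than $(1+\eps)K$ listed questions to satisfy $u<\tau$ after the ticks of that step. Their number is a sum of independent indicators with mean at most $K$. By Chebyshev's inequality a refusal has probability at most $1/(\eps^2K)\le\eps/(6k)\le\eps\rho(k)/2$. Adding the three contributions proves (a).

(b) Simulate a uniformly random set of $\lfloor k\rfloor$ experts, and answer from the union of their memories. After the first mistake, discard them and start Algorithm \ref{alg:forget}. Fix an expert $e^*$ that makes no mistake. With probability $\lfloor k\rfloor/N$ it is simulated, and the learner makes no mistake either.

Otherwise, condition on the time of the switch. Consider the expert that holds those facts of $\mem_{e^*}$ that have appeared since the switch. It is wrong only at the first such appearance of a fact that $e^*$ held at the switch, so at most $M$ times. Apply (a) to this expert on the rest of the stream.
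\end{proof}

\subsection{Proof for Theorem \ref{thm:temporal}}
\label{sec:pf-temporal}

Fix the stream and a best expert $e^*$, and let $W=\sum_eW_e$. Condition on the history before a phase, and break ties in support by a fixed rule. The sample $S$ and the batch $b$ affect only the probes and the flags. So the contents of $\Store$, the mistakes, and the end of the phase are already determined. The next two lemmas concern a phase that is completed by time $T$, and their probabilities are over $S$ and $b$. The $dM$ questions missed in such a phase are distinct, because missed facts stay in $\Missed$.

\begin{lemma}[Total Weight]
\label{lem:total}
The expected increase of $\ln W$ in the phase is at most $1/(16d)$.
\end{lemma}

\begin{proof}
Consider a mistake on $q$. If $q$ has not yet appeared in the phase, it is not a probe. Otherwise it was deleted from $\Store$ at some moment since its latest appearance. Supports sum to at most $W$, so its support at that moment was at most $W/(16dM)$.

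Since that moment the scores of $q$ have not changed, and no other score has decreased. So if $q$ is now the probe of $e$, it was then the member of $\Store\cap S$ with the highest score for $e$. The expected total weight of experts with probe $q$ is therefore at most $W/(16dM)$. Batch $b$ has $M$ mistakes and is independent of $S$, so the expected flagged weight is at most $W/(16d)$. Now use $\ln(1+x)\le x$.
\end{proof}

Call a mistake \emph{useful} if $e^*$ holds the fact when it is asked, and the fact has already appeared in the phase.

\begin{lemma}[Weight of the Best Expert]
\label{lem:best}
If the phase has $h$ useful mistakes, the expected increase of $\ln W_{e^*}$ is at least $h/(16dM)$.
\end{lemma}

\begin{proof}
At a useful mistake on $q$, fewer than $M$ questions have a higher score than $q$ for $e^*$. Consider the event that this mistake is in batch $b$, that $q\in S$, and that $S$ contains neither a higher scoring question nor another question of the batch. By pairwise independence and a union bound, its probability is at least
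\[
\frac{p-2Mp^2}{d}\ge\frac3{32dM}.
\]
On this event $q$ is the probe of $e^*$, so $e^*$ is flagged. The $h$ events are disjoint, and $\frac3{32}\ln2\ge\frac1{16}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:temporal}]
Let $P$ be the number of phases completed by time $T$, and $H$ the number of useful mistakes in them. Initially $\ln W-\ln W_{e^*}=\ln N$, and this difference is never negative. Summing Lemmas \ref{lem:total} and \ref{lem:best} over the phases gives
\[
\E H\le16dM\ln N+M\,\E P .
\]
A mistake that is not useful is either a mistake of $e^*$, or concerns a fact that $e^*$ held at the start of the phase. There are at most $M$ of the second kind per phase, so $H\ge(d-1)MP-\OPT$. Therefore
\[
(d-2)M\,\E P\le\OPT+16dM\ln N .
\]
The algorithm makes at most $dM(P+1)$ mistakes, and $d/(d-2)\le1+\eps$.

The stored facts are those of $\Missed$ and $\Store$. The auxiliary state consists of the time, the time stamps, $S$, $b$, and for each expert a probe, a flag and the integer $\log W_e\le T$.
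\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}
\label{sec:pf-lower}

The distribution on streams will not depend on the learner. We may therefore fix the learner's random string and assume that it is deterministic. We write $B$ for its number of bits. Distance between distributions means total variation distance, and
\[
\guess(X\mid V)=\sum_v\max_x\Pr[X=x,\,V=v].
\]
We start with three helper lemmas.

\begin{lemma}[Few Facts Fit]
\label{lem:facts}
Let $\ell_A>\ell_Q$, and let $\Phi$ be uniformly random on a set $\Q'\subseteq\Q$. Let $\kappa_t$ be the maximum, over all states of the learner, of the number of questions in $\Q'$ that it would answer correctly from that state in step $t$. Then $\E\kappa_t\le B/(\ell_A-\ell_Q)+2$.
\end{lemma}

\begin{proof}
A union bound over states and sets of $i$ questions gives $\Pr[\kappa_t\ge i]\le\min\{1,2^{B-i(\ell_A-\ell_Q)}\}$. Sum over $i\ge1$.
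\end{proof}

\begin{lemma}[Few Keys Fit]
\label{lem:keys}
Let $X_1,\dots,X_{N'}$ be independent and uniform in $\{0,1\}^s$, and let $Z$ be a function of them with at most $2^B$ values. Call $i$ \emph{exposed} if the realized values $x$ of $X_i$ and $z$ of $Z$ satisfy $\Pr[X_i=x\mid Z=z]>2^{-h}$. Then
\[
\Pr[\text{at least $j$ indices are exposed}]\le2^{B-j(s-h-\log N')}.
\]
If $i^*$ is an independent uniform index and $G$ is the event that it is not exposed, then conditionally on $G$ we have $\guess(X_{i^*}\mid i^*,Z)\le2^{-h}/\Pr[G]$.
\end{lemma}

\begin{proof}
For each $z$ and $i$, at most $2^h$ values $x$ satisfy the inequality. So if $j$ given indices are all exposed, their strings lie in a fixed set of at most $2^{B+jh}$ of the $2^{js}$ possible tuples. Take a union bound over the indices. For the second claim, sum the inequality
\[
\max_x\Pr[X_i=x,\ i^*=i,\ Z=z,\ G]\le2^{-h}\Pr[i^*=i,\ Z=z]
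\]
over $i$ and $z$, and divide by $\Pr[G]$.
\end{proof}

The third lemma is a form of the leftover hash lemma \cite{HILL}. Let $a\ge b$. Pad a string $X$ of fixed length and cut it into elements $x_1,\dots,x_g$ of the field $\mathbb F_{2^a}$. For a $2a$-bit seed $\theta=(\alpha,\beta)$, let $H^{a,b}_\theta(X)$ be the first $b$ bits of $\beta\sum_ix_i\alpha^{g-i}$. Horner's rule computes this in one pass, using $2a$ bits besides the seed and the position.

\begin{lemma}[Hashing]
\label{lem:hash}
Let $\theta$ be uniform and independent of $(X,V)$, and let $U$ be an independent uniform $b$-bit string. The distance between $(V,\theta,H^{a,b}_\theta(X))$ and $(V,\theta,U)$ is at most
\[
\tfrac12\sqrt{2^b\bigl(\guess(X\mid V)+g2^{-a}\bigr)} .
\]
\end{lemma}

\begin{proof}
Two distinct strings have the same hash with probability at most $g2^{-a}+2^{-b}$, since a nonzero polynomial of degree below $g$ has fewer than $g$ roots. Given $V=v$, two independent copies of $X$ therefore have the same hash with probability at most $\max_x\Pr[X=x\mid V=v]+g2^{-a}+2^{-b}$. By Cauchy--Schwarz, a distribution on $b$ bits with collision probability $\pi$ is within $\frac12\sqrt{2^b\pi-1}$ of uniform. Average over $v$ and $\theta$ using Jensen's inequality.
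\end{proof}

\paragraph{Parameters:}
Let $\delta\le\eps/16$ be a sufficiently small absolute multiple of $\eps$, and let $C$ be sufficiently large in terms of $\delta$. Constants in $O(\cdot)$ are absolute. We have $B=kM\ell$. Define
\[
\mu=\int_0^1\frac xk\,\eu^{-x/k}\,dx=k-(k+1)\eu^{-1/k},
\]
so that $\frac1{4k}\le\mu\le\frac1{2k}$ and
\begin{equation}
\label{eq:rho}
\rho(k)=\bigl(1-\eu^{-1/k}\bigr)-\mu .
\end{equation}
Set
\begin{gather*}
\ell_Q=\lfloor\delta\ell\rfloor,\qquad m=\lfloor(1-\delta)M\rfloor,\qquad r=\lfloor\delta M\ell/32\rfloor,\\
A=\lfloor(1-4\delta)M/\mu\rfloor,\qquad\lambda=\frac1{kA},\qquad n=\lceil kM/\delta^2\rceil,\qquad n_0=\lceil3kM/\delta\rceil .
\end{gather*}
The values of $A$ and $\lambda$ are local to this subsection. Note that $kM\le A\le4kM$.

Let $\Phi$ be uniformly random. Split $\Q$ into halves $\Q_0$ and $\Q_1$, and let $\Phi_1$ be the restriction of $\Phi$ to $\Q_1$. By the choice of $C$, each half has more than $n+(N+1)M$ questions, and
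\begin{equation}
\label{eq:large}
n_0(\ell_Q-1)\ge2B,\qquad \max\{n_0\ell_Q,\,M\ell,\,2N\}\le2^r,\qquad(nA+1)^{2n/k}\le2^{r/2}.
\end{equation}
The last inequality holds because the logarithm of its left side is $O(\delta^{-2}M\log(NM/\delta))$.

\paragraph{First part: schedules.}
A \emph{schedule} is a sequence $(j_1,\dots,j_n)\in\{0,\dots,A\}^n$. If $j_t\ne0$, step $t$ \emph{points at} $t-j_t$. Step $t$ \emph{repeats} step $s\ge1$ if it is the first step that points at $s$. The \emph{load} at $t$ is the number of steps $s\le t$ that are repeated after $t$. A schedule is \emph{feasible} if it has at most $2n/k$ nonzero entries and all its loads are at most $m$.

Let $D$ be the distribution on schedules with independent entries, each taking every value in $\{1,\dots,A\}$ with probability $\lambda$, and the value $0$ with probability $1-1/k$.

\begin{lemma}[Most Schedules Are Feasible]
\label{lem:feasible}
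A schedule drawn from $D$ is feasible with probability at least $1-\delta^2$.
\end{lemma}

\begin{proof}
Step $s$ is repeated by step $s+a\le n$ with probability $\lambda(1-\lambda)^{a-1}$, for $1\le a\le A$. So each load has mean at most
\[
\sum_{a=1}^Aa\lambda(1-\lambda)^{a-1}=\frac{1-(1+1/k)(1-\lambda)^A}{\lambda}\le A\mu+2\le(1-4\delta)M+2,
\]
where we used $(1-\lambda)^A\ge\eu^{-1/k}-\lambda/k$. A load depends on at most $2A$ entries. Redrawing one entry changes it with probability at most $2/k$, and this changes the load by at most $2$. By the Efron--Stein inequality, the variance of a load is at most $\frac12\cdot2A\cdot\frac2k\cdot4\le32M$.

Place checkpoints every $\lfloor\delta kM/2\rfloor$ steps and at $n$. There are $O(\delta^{-3})$ of them. By Chebyshev's inequality, the following all hold except with probability $O(\delta^{-5}/M)\le\delta^2$. The load at each checkpoint is at most $(1-3\delta)M$. Each stretch ending at a checkpoint has at most $\delta M$ nonzero entries. The schedule has at most $2n/k$ nonzero entries. The load can drop only at a nonzero entry, and only by one. So every load is then at most $(1-2\delta)M\le m$.
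\end{proof}

A schedule defines a random sequence of $n$ steps, which we call a \emph{body}. If step $t$ repeats step $s$, it evaluates the question of step $s$. Otherwise it teaches a uniformly random question of $\Q_1$ that has not yet appeared in this body.

\begin{lemma}[Mistakes on an Unknown Schedule]
\label{lem:body}
There is a map $\Sigma$ from $\{0,1\}^r$ to feasible schedules, not depending on the learner, with the following property. Let the learner start in a state $Z$ that may depend arbitrarily on $\Phi_1$, and let $U\in\{0,1\}^r$ be uniform and independent of $(\Phi_1,Z)$. Then its expected number of mistakes on a body with schedule $\Sigma(U)$ is at least $(1-O(\delta))\rho(k)n$.
\end{lemma}

\begin{proof}
First draw the schedule from $D$ instead. Each of the first $n-A$ steps is repeated with probability $1-(1-\lambda)^A\ge1-\eu^{-1/k}$. So the expected number of evaluations is at least $n(1-\eu^{-1/k})-4M$.

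Condition on $\Phi_1$, $Z$, and the entries and questions of the steps before $t$. Every appearance of a question in the body, except its latest, has already been repeated. So any given question is evaluated in step $t$ with probability at most $\lambda$. By Lemma \ref{lem:facts}, step $t$ is a correctly answered evaluation with probability at most
\[
\lambda\Bigl(\frac{kM}{1-2\delta}+2\Bigr)\le(1+O(\delta))\mu .
\]
By \eqref{eq:rho}, the expected number of mistakes is at least $\rho(k)n-O(\delta n/k)$.

The number of mistakes is at most the number $J$ of nonzero entries, and $\E J^2\le(2n/k)^2$. By Cauchy--Schwarz and Lemma \ref{lem:feasible}, infeasible schedules contribute at most $2\delta n/k$ to the expectation.

Now let $\Sigma$ send $\lfloor2^rD(\sigma)\rfloor$ strings to each feasible schedule $\sigma$, and all remaining strings to the zero schedule. By \eqref{eq:large} there are at most $2^{r/2}$ feasible schedules. So the rounding loses at most a further $2^{-r/2}\cdot2n/k\le\delta n/k$ mistakes. The lemma follows from $\rho(k)\ge1/(3k)$.
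\end{proof}

\paragraph{Second part: the stream and the experts.}
The stream has an \emph{opening}, which teaches a fixed list of distinct questions from $\Q_0$. It first teaches $m$ facts for each expert $e$, whose answers form a string $X_e\in\{0,1\}^{m\ell_A}$. It then teaches $\lceil16r/\ell_A\rceil\le M$ more facts, whose answers supply a $16r$-bit seed $\theta$. The \emph{key} of expert $e$ is
\[
\chi_e=H^{8r,6r}_\theta(X_e)\in\{0,1\}^{6r}.
\]
The adversary picks an expert $e^*$ uniformly at random and continues with an infinite sequence of \emph{blocks}. A block starts with a \emph{preamble}, which teaches $n_0$ independent uniform questions of $\Q_1$. Let $R$ be the concatenation of these questions. The block ends with a body whose schedule is $\Sigma\bigl(H^{3r,r}_{\chi_{e^*}}(R)\bigr)$.

Each expert $e$ acts as though it were $e^*$. It stores its own $m$ opening facts, reads $\theta$, computes $\chi_e$, and keeps only this key. During a preamble it computes $H^{3r,r}_{\chi_e}(R)$, which gives it a schedule. At the end of step $t$ of the body, it deletes the current fact if it holds it. It then stores the current fact if its schedule repeats step $t$ later and it holds fewer than $m$ facts. After the body it deletes all facts.

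Its state takes at most $m\ell+16r+O(\log(NM/\delta))\le M\ell$ bits, so it is compact. Expert $e^*$ computes the true schedule, which is feasible. After step $t$ of a body it therefore holds exactly the facts counted by the load at $t$, and it makes no mistake.

\paragraph{Third part: the schedules look random to the learner.}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $j=\lfloor(1+\eps)k\rfloor$. We may assume that $j<N$, since the claim is otherwise trivial. Let $Z_0$ be the state of the learner after the first $Nm$ steps. Apply Lemma \ref{lem:keys} to $X_1,\dots,X_N$ and $Z_0$ with $h=8r$. We have $m\ell_A-8r-\log N\ge(1-4\delta)M\ell$ and $(1+\eps)(1-4\delta)\ge1+\eps/2$. So more than $j$ experts are exposed with probability at most $2^{-\eps B/2}\le\delta$. The event $G$ that $e^*$ is not exposed thus satisfies
\begin{equation}
\label{eq:G}
\Pr[G]\ge(1-\delta)(1-j/N)\ge\frac1{2N}.
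\end{equation}
From now on we condition on $G$. This leaves $\theta$ and $\Phi_1$ uniform, independent of each other, and independent of $(e^*,X_1,\dots,X_N)$.

Fix a block $b$ that ends by time $T$. For $0\le i\le b$, define \emph{experiment $i$} by two changes to the adversary. It uses an independent uniform key $\chi$ in place of $\chi_{e^*}$. In each of the first $i$ blocks, it also uses an independent uniform string in place of the hash value. We compare the distributions of the number of mistakes in block $b$.

\emph{The real stream and experiment $0$.} By Lemma \ref{lem:keys}, \eqref{eq:large} and \eqref{eq:G}, we have $\guess(X_{e^*}\mid e^*,Z_0)\le2^{-7r}$. By Lemma \ref{lem:hash} with $g\le2^r$, the tuple $(e^*,Z_0,\theta,\chi_{e^*})$ is within $2^{-r/2}$ of $(e^*,Z_0,\theta,\chi)$. The learner's state after the opening is a function of $(Z_0,\theta)$. The rest of the run is generated from this state and the key, using $\Phi_1$ and fresh randomness. So the two distributions are within $2^{-r/2}$.

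\emph{Experiments $i-1$ and $i$.} Let $R$ be the $i$th preamble, and $Z$ the state of the learner after it. Neither experiment has used $\chi$ so far, so $\chi$ is independent of $(R,\Phi_1,Z)$. The string $R$ is uniform on $2^{n_0(\ell_Q-1)}$ values and independent of $\Phi_1$, while $Z$ has at most $2^B$ values. Hence
\[
\guess(R\mid\Phi_1,Z)\le2^{B-n_0(\ell_Q-1)}\le2^{-B}\le2^{-2r}.
\]
By Lemma \ref{lem:hash}, the tuple $(\Phi_1,Z,\chi,H^{3r,r}_\chi(R))$ is within $2^{-r/2}$ of $(\Phi_1,Z,\chi,U)$. Both experiments generate the rest of the run from this tuple in the same way. So their distributions are again within $2^{-r/2}$.

Lemma \ref{lem:body} applies to block $b$ of experiment $b$. In every experiment the block has at most $2n/k$ mistakes, and the total distance is at most $(b+1)2^{-r/2}\le\delta$, because $T\le2^{M\ell/C}\le2^{r/4}$. So on the real stream, given $G$, block $b$ has at least $(1-O(\delta))\rho(k)n$ mistakes in expectation.

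Since $T\ge CNM$ and $n_0\le4\delta n$, the number of blocks that end by time $T$ is at least
\[
\frac{T-(N+1)M}{n+n_0}-1\ge(1-O(\delta))\frac Tn .
\]
With \eqref{eq:G}, the expected number of mistakes is at least $(1-O(\delta))(1-j/N)\rho(k)T$. The choice of $\delta$ completes the proof.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lfu}}
\label{sec:pf-lfu}

The proof rests on one property of LFU. Suppose that all slots but one hold facts with high counts, and that a new question $y$ is taught in alternation with a question $x$. If $x$ is one of the high-count facts, $y$ builds up a count. If not, $x$ and $y$ keep deleting each other. So the old facts decide which new facts survive, without ever being asked themselves.

\begin{proof}[Proof of Theorem \ref{thm:lfu}]
Let $s=8\lfloor\ell/160\rfloor$, $n=2^s$, $R=n^{1/8}$, $\ell_Q=5s$ and $N'=N(M-2)$. Take $c=10^{-4}$ and $B=cNM\ell$. For large enough $C$, the number $n$ exceeds any given constant, and
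\[
R\ge2^{c\ell},\qquad N'\le n^{1/16},\qquad B\le N's/80\le n^{1/8},\qquad \ell_A>\ell_Q .
\]
Choose disjoint sets of questions: a set $P_{e,i}$ of size $n$ for each expert $e$ and each $i\le M-2$, sets $Y_1,\dots,Y_R$ of size $n^4$, and a set $Y_0=\{y_0\}$. The topic of $e$ is the union of its sets $P_{e,i}$ and all the sets $Y_b$. Let $\Phi$ be uniformly random.

\paragraph{First part: the stream.}
Choose an independent uniform \emph{key} in each $P_{e,i}$. The opening teaches every key $2R+3$ times, and then $y_0$ twice. The adversary picks a uniform pair $\iota=(e^*,i^*)$. Let $x^*$ be the key in $P_\iota$.

There follow rounds $b=1,\dots,R$. In round $b$, the adversary goes through all $x\in P_\iota$ in a fixed order. For each $x$ it draws an independent uniform $y_x\in Y_b$, and teaches the two questions $y_x,x$ alternately, $2b+1$ times each. At the end of the round it evaluates $y_{x^*}$. The stream has $O(nR^2)\le2^\ell$ steps.

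Suppose that the questions $y_x$ are distinct within each round. This fails with probability at most $R/n^2$. We claim that $e^*$ always holds its $M-2$ keys after the opening, and that before each alternation it also holds a \emph{champion} from $\bigcup_bY_b$, and at most one further fact, of strictly smaller count than the champion. At the start of round $b$ the champion has count $2b$. Initially it is $y_0$.

Indeed, the first appearance of $y_x$ replaces the further fact, if there is one. If $x\ne x^*$, then $x$ and $y_x$ replace each other with count $1$, and the champion is unaffected. If $x=x^*$, then $x$ is already stored, so $y_{x^*}$ reaches count $2b+1$ and becomes the champion. The evaluation is answered correctly and raises this count to $2b+2$, which is still below the count of every key. This proves the claim, and $e^*$ makes no mistake.

\paragraph{Second part: the learner.}
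We analyze the stream without conditioning on distinctness, and again fix the learner's random string. Let $Z_0$ be its state after the opening. For each fixed $\Phi$, apply Lemma \ref{lem:keys} to the $N'$ keys with $h=s/2$. Since $s-h-\log N'\ge s/4$, at least $N'/10$ keys are exposed with probability at most $2^{-N's/80}\le0.01$. So the event $G$ that $\iota$ is not exposed has probability at least $0.89$ for each $\Phi$. Condition on $G$. Then
\[
\guess(x^*\mid\Phi,\iota,Z_0)\le2n^{-1/2}.
\]

In \emph{experiment $b$}, the first $b$ evaluated questions are replaced by independent uniform elements of $Y_1,\dots,Y_b$. Experiment $0$ is the real stream. To compare experiments $b-1$ and $b$, let $V$ consist of $\Phi$, $\iota$, $Z_0$ and the contents of all rounds before $b$. In both experiments those rounds are generated without reference to $x^*$, so $\guess(x^*\mid V)\le2n^{-1/2}$.

Let $Z$ be the learner's state just before the $b$th evaluation. Given $V=v$, the questions $y_x$ of round $b$ are independent and uniform, they are independent of $x^*$, and $Z$ is a function of them. Their mutual informations with $Z$ therefore satisfy $\sum_xI(y_x;Z\mid V=v)\le B$. It follows that
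\[
I(y_{x^*};Z\mid V,x^*)=\sum_{v,x}\Pr[V=v,\,x^*=x]\;I(y_x;Z\mid V=v)\le2Bn^{-1/2}.
\]
Given $(V,x^*)$, the question $y_{x^*}$ is uniform in $Y_b$. By Pinsker's inequality, replacing it by an independent uniform question changes the law of $(V,x^*,Z,y_{x^*})$ by at most $\sqrt B\,n^{-1/4}\le n^{-3/16}$. The learner's whole record of right and wrong answers is generated from this tuple in the same way in both experiments. So its records in experiments $0$ and $R$ are within distance $Rn^{-3/16}=n^{-1/16}$.

In experiment $R$, each evaluated question is uniform on $n^4$ values and independent of the past. By Lemma \ref{lem:facts} and $\Pr[G]\ge1/2$, it is answered correctly with probability at most $2(B+2)/n^4$. Thus on the real stream, all answers are wrong with probability at least
\[
0.89\Bigl(1-n^{-1/16}-\frac{2R(B+2)}{n^4}\Bigr).
\]
Finally, condition the stream on distinctness, so that $e^*$ is always perfect. This lowers the probability by at most $R/n^2$, and for large $n$ it remains above $3/4$.
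\end{proof}

\end{document}
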